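# A Quantitative No-Trade Theorem for Joint Posterior Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arieli, Babichenko, Sandomirskiy and Tamuz (2021) proved that a joint distribution of beliefs about a binary state can arise from Bayesian updating of a common prior if and only if no trading scheme is profitable. We determine how much of this conclusion survives when only schemes of $K\ge2$ unit bets are checked. For $n\ge2$ agents and a standard Borel space of $m$ states, $2\le m\le\infty$, every distribution that passes this test is within
$$\frac2K\sqrt{\nu\cdot\min\{\nu,\log_2 m\}},\qquad \nu=\min\{n,K\},$$
of a feasible one, in expected total variation for each agent. This is optimal up to a universal constant for all $n$, $m$ and $K$, except in the classical case $n=m=2$, where two bets characterize feasibility. We apply the result to indicator trading schemes, and to populations in which every small group is Bayesian.

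## 1. Introduction

How much evidence is needed to conclude that a group's beliefs are Bayesian? Suppose that an analyst knows the joint distribution of the agents' posteriors, but nothing about their signals. She calls the distribution *feasible* if some common prior and some information structure generate it.

For two agents and a binary state, Dawid, DeGroot and Mortera (1995) gave a test that amounts to offering one bet to each agent. For more agents and a binary state, Arieli, Babichenko, Sandomirskiy and Tamuz (2021), henceforth ABST, showed that a distribution is feasible exactly when a mediator cannot profit by trading with the agents at their own valuations. This test ranges over all trade sizes. ABST asked whether it is enough to trade one unit with each agent, and found by computer a three-agent example in which it is not.

Their theorem is therefore silent about an analyst who has ruled out only simple schemes. Could such an analyst be badly misled?

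We answer this question for any finite number of agents and any standard Borel state space. The complexity of a scheme is the total number $K$ of unit bets that it contains. If no scheme of $K$ bets is profitable, then there is one information structure under which every agent's belief is close on average to her true posterior. We find the worst-case error up to a universal constant, jointly in the numbers of bets, agents and states. The no-trade theorem of ABST is the limit $K\to\infty$ with two states.

With two states and $n\ge3$ agents, the worst-case error is of order $\min\{1/\sqrt K,\sqrt n/K\}$. Thus a fixed number of bets certifies approximate feasibility in a population of any size. With infinitely many states it is of order $\min\{1,n/K\}$, and the number of bets must grow linearly with the population. For no numbers $n,m\ge2$ of agents and states, other than $n=m=2$, does a bounded number of bets characterize feasibility exactly.

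The upper bound follows from duality and random rounding. Most of the work is in the lower bound. There we construct slightly overconfident agents who can be exploited only by finely balanced trades involving many of them at once.

We then return to the question of ABST. For a binary state, their indicator schemes certify feasibility up to an average error of $1/(2\sqrt n)$, and this is the right order for every $n\ge3$. We also find how far from feasible a large population can be when every $K$ of its members have feasible beliefs.

Our bounds concern the worst case over distributions, and the constants in the main theorem are far apart. We obtain an exact constant in one regime only: the calibration error, with a binary state and $n\to\infty$. The other constants remain open.

### Related literature

**Feasible joint beliefs.** The closest result is the no-trade theorem of ABST (Theorem 3 in the arXiv version). Morris (2020) obtained a no-trade characterization for finitely many states and finitely supported distributions. Simpler exact conditions are known when belief supports are binary (Lang and Li, 2023), and when agents report beliefs about disjoint events (Lang, 2023). Arieli, Babichenko and Sandomirskiy (2023) characterize feasibility conditional on the state, and use a minimax argument similar to ours to study persuasion. These are exact characterizations. Our contribution is the error bound for simple schemes and its optimality. The exact characterization for general state spaces is a by-product of standard duality.

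**Approximate consistency.** Measuring inconsistency by betting profits is an established idea; see Schervish, Seidenfeld and Kadane (2002) for a single agent and Hellman (2013) for common priors. Our two notions of distance adapt the expected calibration error and the lower distance to calibration studied by Błasiok, Gopalan, Hu and Nakkiran (2023). In their setting the joint law of the forecast and the state is given. In ours it must be constructed.

**Sampling and comparison inequalities.** Our rounding is a stratified form of Maurey's sampling argument (Pisier, 1981). The application to small groups is in the spirit of the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai (2020). The lower bound borrows three ideas. Lemma 2 is an elementary relative of the linearity test of Blum, Luby and Rubinfeld (1993). Lemma 3 uses the replacement method of Meir and Zhang (2003) and Maurer (2016). The passage from three agents to two resembles the two-prover simulation of Fortnow, Rompel and Sipser (1994).

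Section 2 gives the definitions, §3 the main theorem, and §4 the applications. The longer proofs are in the Appendix.

## 2. Model

**Information structures and posterior beliefs.** The state space $\Omega$ is a standard Borel space with $m\ge2$ elements, where $m=\infty$ is allowed. There are finitely many agents, $n\ge2$. An *information structure* is a joint distribution of a state $\omega\in\Omega$ and signals $s_1,\dots,s_n$. The posterior of agent $i$ is $\mathbb P(\omega\in\cdot\mid s_i)\in\Delta(\Omega)$. For beliefs $x,y$ and a bounded function $f$ on $\Omega$, write
$$\|x-y\|=\sup_A|x(A)-y(A)|,\qquad \langle f,x\rangle=\int f\,\mathrm dx .$$

**Definition 1.** A distribution $P\in\Delta(\Delta(\Omega)^n)$ is *feasible* if it is the joint law of the posteriors in some information structure.

**Distance from feasibility.** Let
$$\operatorname{dist}(P)=\inf\ \max_i\ \mathbb E\|x_i-y_i\|,$$
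where the infimum is over all couplings of $(x_1,\dots,x_n)\sim P$ with a profile $(y_1,\dots,y_n)$ whose law is feasible. Replacing the maximum by the average over agents defines $\overline{\operatorname{dist}}(P)$.

A more demanding measure is the *calibration error*
$$\operatorname{cal}(P)=\inf\ \max_i\ \mathbb E\big\|x_i-\mathbb P(\omega\in\cdot\mid x_i)\big\|,$$
where the infimum is over all joint laws of $(x_1,\dots,x_n)\sim P$ and a state $\omega$. Such a law is an information structure with signals $s_i=x_i$. Hence
$$\overline{\operatorname{dist}}(P)\le\operatorname{dist}(P)\le\operatorname{cal}(P).$$

**Trading schemes and bets.** A *trading scheme* $a$ consists of bounded Borel *contracts* $a_i\colon\Delta(\Omega)\times\Omega\to\mathbb R$. When agent $i$ has belief $x_i$, a mediator sells her the claim $a_i(x_i,\cdot)$ at her own valuation. The mediator's expected revenue, less her largest possible payout, is
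$$\Pi_P(a)=\int\Big(\sum_i\langle a_i(x_i,\cdot),x_i\rangle-\sup_{\omega}\sum_i a_i(x_i,\omega)\Big)\,\mathrm dP .$$
The supremum is universally measurable, so the integral is defined. The scheme is *profitable* if $\Pi_P(a)>0$.

A *bet* is a contract with values in $\{0,1\}$. It pays one unit on an event that may depend on the buyer's belief.

**Definition 2.** A *$K$-bet scheme* is a scheme in which each $a_i$ is a sum of $K_i$ bets, with $\sum_iK_i\le K$. A distribution *passes the $K$-bet test* if no $K$-bet scheme is profitable.

**The binary case.** If $\Omega=\{0,1\}$, identify a belief with the probability of state $1$, and put $\alpha_i(x)=a_i(x,1)-a_i(x,0)$. Then $\Pi_P(a)$ equals
$$\Pi_P(\alpha)=\int\Big(\sum_i\alpha_i(x_i)x_i-\max\Big\{0,\sum_i\alpha_i(x_i)\Big\}\Big)\,\mathrm dP.\tag{1}$$
The theorem of ABST says that $P$ is feasible if and only if (1) is non-positive for all measurable $\alpha_i$ with values in $[-1,1]$. The $K$-bet schemes correspond to the integer-valued $\alpha$ with $\sum_i\max|\alpha_i|\le K$.

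## 3. Approximately feasible joint beliefs

**Gain and slack.** Consider an information structure with posteriors $y_i$. Suppose that agent $i$ holds a possibly different belief $x_i$, which is a function of her signal, and let $P$ be the law of $(x_1,\dots,x_n)$. Since $\mathbb E\,a_i(x_i,\omega)=\mathbb E\langle a_i(x_i,\cdot),y_i\rangle$,
$$\Pi_P(a)=\underbrace{\sum_i\mathbb E\langle a_i(x_i,\cdot),x_i-y_i\rangle}_{\text{gain}}-\underbrace{\mathbb E\Big[\sup_{\omega'}\sum_ia_i(x_i,\omega')-\sum_ia_i(x_i,\omega)\Big]}_{\text{slack}}.\tag{2}$$
The slack is non-negative, and the gain vanishes when $x_i=y_i$. So a feasible distribution admits no profitable scheme.

**A quantitative no-trade theorem.** Our main result is the converse for a bounded number of bets. Put
$$R(n,m,K)=\frac{\sqrt{\nu\cdot\min\{\nu,\log_2m\}}}{K},\qquad\nu=\min\{n,K\}.$$
Throughout, $c=10^{-7}$.

**Theorem 1.** *Let $n\ge2$, $2\le m\le\infty$ and $K\ge2$.*

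1. *If $P$ passes the $K$-bet test, then $\operatorname{dist}(P)\le\operatorname{cal}(P)\le2R(n,m,K)$.*
2. *Unless $n=m=2$, some finitely supported $P$ passes the $K$-bet test and has $\operatorname{dist}(P)\ge c\,R(n,m,K)$.*
3. *A distribution is feasible if and only if it passes the $K$-bet test for every $K$.*

Parts 1 and 3 are proved in Appendix A, and part 2 in Appendix B. The distributions in part 2 satisfy the martingale condition: all agents have the same mean belief.

To see the idea of part 2, take three Bayesian agents and a scheme with zero slack. With constant probability, the three positions in this scheme cancel exactly. Two of them are large and finely graded, and the third is small. Now make the first agent slightly overconfident. The scheme becomes profitable. But if the second agent holds only a few bets, a varying position of the first can no longer be cancelled, and the slack exceeds the gain.

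We then form many such teams and assign the second agents to teams at random, so that the mediator cannot concentrate her bets on one team. The imbalances of different teams partly offset each other, which accounts for the square root. Letting teams learn about different coordinates of the state accounts for the factor $\log_2m$.

**Two agents and two states.** The exception in part 2 is the theorem of Dawid, DeGroot and Mortera (1995): for $n=m=2$, passing the $2$-bet test implies feasibility. It follows from part 3 in a few lines.

The constant schemes $(1,-1)$ and $(-1,1)$ in (1) give $\mathbb Ex_1=\mathbb Ex_2$. For $\alpha$ with values in $[-1,1]$ and $t\in[-1,1]$, consider the $2$-bet scheme $\alpha^t=(\mathbf 1_{\alpha_1>t},-\mathbf 1_{-\alpha_2>t})$. Its two positions integrate over $t$ to $\alpha_1+1$ and $\alpha_2-1$. Also, $\max\{0,\alpha_1^t+\alpha_2^t\}=\mathbf 1_{-\alpha_2\le t<\alpha_1}$ integrates to $\max\{0,\alpha_1+\alpha_2\}$. Hence
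$$\Pi_P(\alpha)=\int_{-1}^1\Pi_P(\alpha^t)\,\mathrm dt\le0 .$$
By homogeneity no scheme is profitable, and $P$ is feasible.

## 4. Applications

The proofs for this section are in Appendix C.

**Indicator trading schemes.** For a binary state, an *indicator scheme* has $\alpha_i=\pm\mathbf 1_{A_i}$ for each agent. The example of ABST shows that these schemes can miss an infeasible distribution. In a large population they miss little on average.

**Proposition 1.** *Let $m=2$. If no indicator scheme is profitable, then $\overline{\operatorname{dist}}(P)\le1/(2\sqrt n)$. For every $n\ge3$, some $P$ has no profitable indicator scheme and satisfies $\overline{\operatorname{dist}}(P)\ge c/\sqrt n$.*

**Populations in which small groups are Bayesian.** Say that $P$ is *$K$-wise feasible* if its marginal on every set of $K$ agents is feasible. Different groups may be explained by unrelated information structures.

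**Proposition 2.** *Let $2\le K\le n$ and $\delta=\min\{1,\sqrt{(\log_2m)/K}\}$. Every $K$-wise feasible $P$ has $\operatorname{cal}(P)\le2\delta$. If $n\ge9K$, some $K$-wise feasible $P$ has $\operatorname{dist}(P)\ge c\,\delta$.*

Thus, in a large population, the worst-case error is small exactly when the group size is large compared with $\log m$.

For a binary state we can identify the limiting constant. Let $\eta_1,\eta_2,\dots$ be independent fair signs, and put
$$\beta_r=\frac1r\,\mathbb E|\eta_1+\dots+\eta_r|.$$

**Proposition 3.** *Let $m=2$ and $2\le K\le n$. If $P$ passes the $K$-bet test, then $\operatorname{cal}(P)\le\beta_K/2$. Some $K$-wise feasible $P$ has $\operatorname{cal}(P)\ge(\beta_K-\beta_n)/2$.*

As $n\to\infty$, the worst calibration error under either hypothesis therefore tends to $\beta_K/2$. For large $K$ this is asymptotic to $1/\sqrt{2\pi K}$.

**Unequal stakes.** One might let the mediator multiply each bet by its own positive stake. For three or more agents, the worst-case error then decays exponentially in the number of bets per agent, but it never vanishes.

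**Proposition 4.** *Let $K\ge n\ge3$ and $\rho=\min\{1,\sqrt{(\log_2m)/n}\}$. If no scheme of $K$ bets with arbitrary positive stakes is profitable, then $\operatorname{cal}(P)\le16\rho\,2^{-K/n}$. Some $P$ with this property has $\operatorname{dist}(P)\ge c\rho\,3^{-20K/n}$.*

## Appendix A. Proof of Theorem 1, parts 1 and 3

Every standard Borel space is Borel isomorphic to a compact metric space, and our definitions involve only the Borel structure. We may thus assume that $\Omega$ is compact metric, and give $\Delta(\Omega)$ the weak\* topology.

Let $\mathcal M$ be the set of joint laws of $(x_1,\dots,x_n,\omega)$ under which the beliefs have law $P$. This set is convex and weak\* compact. For $\mu\in\mathcal M$, put
$$e_i(\mu)=\mathbb E_\mu\big\|x_i-\mathbb P_\mu(\omega\in\cdot\mid x_i)\big\|.$$

**Lemma 1.** *Let $\Lambda$ be a non-empty convex set of probability vectors in $\mathbb R^n$. Let $\mathcal A$ be the set of continuous schemes $a$ for which there is $\lambda\in\Lambda$ with $0\le a_i\le\lambda_i$ for all $i$. Then*
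$$\min_{\mu\in\mathcal M}\ \sup_{\lambda\in\Lambda}\ \sum_i\lambda_ie_i(\mu)=\sup_{a\in\mathcal A}\Pi_P(a).$$

*Proof.* Let $P_i$ be the law of $x_i$, let $\mu_i$ be the law of $(x_i,\omega)$ under $\mu$, and let $\pi_i(\mathrm dx,\mathrm d\omega)=P_i(\mathrm dx)\,x(\mathrm d\omega)$. The measures $\pi_i$ and $\mu_i$ have the same first marginal. Their total variation distance is therefore the expected distance between their conditional laws, which is $e_i(\mu)$. By regularity, it is also the supremum of $\int f\,\mathrm d(\pi_i-\mu_i)$ over continuous $f$ with values in $[0,1]$. Hence
$$\sup_{\lambda\in\Lambda}\sum_i\lambda_ie_i(\mu)=\sup_{a\in\mathcal A}H(\mu,a),\qquad H(\mu,a)=\sum_i\int a_i\,\mathrm d(\pi_i-\mu_i).$$

The function $H$ is affine and continuous in each argument, $\mathcal M$ is convex and compact, and $\mathcal A$ is convex. Under these conditions, the minimax theorem of Sion (1958) gives $\min_\mu\sup_aH=\sup_a\min_\mu H$.

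It remains to check that $\min_\mu H(\mu,a)=\Pi_P(a)$. Clearly $H(\mu,a)\ge\Pi_P(a)$. Conversely, fix a dense sequence in $\Omega$ and $\epsilon>0$. Given the beliefs, let $\omega$ be the first term of the sequence that maximizes $\sum_ia_i(x_i,\cdot)$ up to $\epsilon$. This defines $\mu\in\mathcal M$ with $H(\mu,a)\le\Pi_P(a)+\epsilon$. ∎

*Proof of part 1.* We apply Lemma 1 with $\Lambda$ the whole simplex, so that the left side is $\operatorname{cal}(P)$. Fix a continuous scheme with $0\le a_i\le\lambda_i$ and $\sum_i\lambda_i=1$.

Partition $[0,K)$ into consecutive intervals $I_i=[t_i,t_i+K\lambda_i)$. For $k=1,\dots,K$, draw $V_k$ uniformly from $[k-1,k)$, independently. If $V_k\in I_i$, sell agent $i$ the bet
$$\mathbf 1\{Ka_i(x_i,\omega)>V_k-t_i\}.$$
This defines a random $K$-bet scheme $b$ with $\mathbb E_Vb_i=Ka_i$. The bets are indicators of open sets. Suprema over $\omega$ can therefore be taken over a countable dense set, and are jointly measurable in $V$ and the beliefs.

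Fix the beliefs and the state. The total payout of $b$ is $\sum_k\mathbf 1\{V_k\in W\}$, where
$$W=\bigcup_i\big[t_i,\ t_i+Ka_i(x_i,\omega)\big).$$
The $k$th indicator is constant unless $(k-1,k)$ contains an endpoint of one of these $n$ intervals. So at most $\min\{K,2n\}\le2\nu$ indicators are random. It follows that
$$D(\omega)=\sum_ib_i(x_i,\omega)-K\sum_ia_i(x_i,\omega)$$
is a sum of at most $2\nu$ independent centered variables, each confined to an interval of length one. In particular, $D(\omega)\le2\nu$.

Hoeffding's (1963) lemma bounds the moment generating function of each such variable by $e^{s^2/8}$. Hence, for finite $m$,
$$\mathbb E_V\max_\omega D(\omega)\le\inf_{s>0}\frac1s\ln\big(m\,e^{s^2\nu/4}\big)=\sqrt{\nu\ln m}.$$

If $P$ passes the $K$-bet test, we conclude that
$$0\ge\mathbb E_V\Pi_P(b)\ge K\,\Pi_P(a)-\min\{2\nu,\sqrt{\nu\ln m}\}.$$
Thus $\Pi_P(a)\le2R(n,m,K)$, and Lemma 1 completes the proof. ∎

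*Proof of part 3.* Necessity follows from (2). If $P$ passes every test, then $\operatorname{cal}(P)=0$ by part 1, because $R(n,m,K)\le n/K$. The minimum in Lemma 1 is attained. So under some $\mu\in\mathcal M$, we have $x_i=\mathbb P_\mu(\omega\in\cdot\mid x_i)$ almost surely for all $i$. The signals $s_i=x_i$ then induce $P$. ∎

## Appendix B. Proof of Theorem 1, part 2

### B.1. Three lemmas

Fix an integer $k\ge1$ and put $M=4k$. Draw $u$ uniformly from $\{1,\dots,M\}$, and then $v$ uniformly from $\{u-1,u\}$. Define $\zeta=(\zeta_1,\zeta_2,\zeta_3)$ by
$$\zeta_1=\frac{2u-M-1}{4M},\qquad\zeta_2=\frac{M-2v}{4M},\qquad\zeta_3=\frac{2v-2u+1}{4M}.$$
Each coordinate has mean zero and lies in $[-\frac14,\frac14]$, and the three coordinates sum to zero. Moreover $\mathbb E|\zeta_1|=\frac18$, so $\mathbb E\zeta_1^2\ge\frac1{64}$.

The first lemma shows that a position with few values cannot take part in this cancellation.

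**Lemma 2.** *If $f_1,f_2,f_3$ are real functions and $f_2$ takes at most $2k+1$ values, then*
$$\big|\mathbb E[\zeta_1f_1(\zeta_1)]\big|\le2k\,\mathbb E\big|f_1(\zeta_1)+f_2(\zeta_2)+f_3(\zeta_3)\big|.$$

*Proof.* Write $F_1(u)=f_1(\zeta_1)$, $F_2(v)=f_2(\zeta_2)$ and $\gamma=f_3(\frac1{4M})-f_3(-\frac1{4M})$. Let $A_u$ and $B_u$ be the values of $\sum_gf_g(\zeta_g)$ at $v=u-1$ and at $v=u$, respectively. Let $L=\mathbb E|\sum_gf_g(\zeta_g)|$. Then $\sum_u(|A_u|+|B_u|)=2ML$, and
$$B_u-A_u=F_2(u)-F_2(u-1)+\gamma,\qquad A_{u+1}-B_u=F_1(u+1)-F_1(u)-\gamma.\tag{3}$$

Split $\{0,\dots,M\}$ into consecutive blocks as follows. A block starts at the first unused index $s$, and ends at the last index $t$ with $F_2(t)=F_2(s)$. Different blocks start with different values of $F_2$, so there are at most $2k+1$ blocks. Their lengths $t-s$ therefore sum to at least $M-2k=M/2$.

On each block, the first identity in (3) gives $\sum_{u=s+1}^t(B_u-A_u)=(t-s)\gamma$. Hence $M|\gamma|/2\le2ML$, that is, $|\gamma|\le4L$. The second identity now gives
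$$\max F_1-\min F_1\le M|\gamma|+2ML\le6ML.$$
Since $\zeta_1$ has mean zero, we may subtract from $f_1$ the midpoint of this range. This yields $|\mathbb E[\zeta_1f_1(\zeta_1)]|\le\frac18\cdot3ML\le2kL$. ∎

The second lemma adds up the slack of independent teams. Let $\Omega=\{-1,1\}^d$ and $J=dr$. Let $\tau\colon\{1,\dots,J\}\to\{1,\dots,d\}$ take each value $r$ times. Write $\operatorname{avg}_\omega$ for the uniform average over $\Omega$.

**Lemma 3.** *Let $Z_1,\dots,Z_J$ be independent bounded random functions on $\Omega$. Suppose that the functions $\varphi_j\colon\Omega\to\mathbb R$ satisfy*
$$|\varphi_j(\omega)-\varphi_j(\omega')|\le\mathbb E|Z_j(\omega)-Z_j(\omega')+t|\qquad\text{for all }\omega,\omega'\in\Omega,\ t\in\mathbb R.$$
*Then*
$$\mathbb E\Big[\max_\omega\sum_jZ_j(\omega)-\operatorname{avg}_\omega\sum_jZ_j(\omega)\Big]\ge\beta_r\sum_j\operatorname{avg}_\omega\big[\omega_{\tau(j)}\varphi_j(\omega)\big].$$
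*Furthermore, $\beta_r\ge1/(2\sqrt r)$.*

*Proof.* Let $\bar Z_j=\mathbb EZ_j$, and let $\eta_1,\dots,\eta_J$ be fair signs, independent of each other and of the $Z_j$. Fix $j$ and a function $h$ on $\Omega$. Let $\omega^+$ and $\omega^-$ maximize $h+\bar Z_j+\varphi_j$ and $h+\bar Z_j-\varphi_j$, respectively. Restricting the maximum to these two states gives
$$\begin{aligned}\mathbb E\max(h+Z_j)&\ge\tfrac12\big[(h+\bar Z_j)(\omega^+)+(h+\bar Z_j)(\omega^-)\big]+\tfrac12\mathbb E\big|(h+Z_j)(\omega^+)-(h+Z_j)(\omega^-)\big|\\&\ge\tfrac12\big[(h+\bar Z_j)(\omega^+)+(h+\bar Z_j)(\omega^-)\big]+\tfrac12\big[\varphi_j(\omega^+)-\varphi_j(\omega^-)\big]\\&=\mathbb E\max(h+\bar Z_j+\eta_j\varphi_j).\end{aligned}$$
Apply this to one $j$ at a time, conditioning on the other summands and taking $h$ to be their sum. We obtain
$$\mathbb E\max\sum_jZ_j\ge\mathbb E\max\sum_j(\bar Z_j+\eta_j\varphi_j).$$

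For each coordinate $\ell$, let $\omega^*_\ell$ be the majority of the signs $\eta_j$ with $\tau(j)=\ell$, with ties broken by independent fair coins. Then $\omega^*$ is uniform on $\Omega$, and by symmetry $\mathbb E[\eta_j\mid\omega^*]=\beta_r\omega^*_{\tau(j)}$. Bounding the last maximum below by the value at $\omega^*$ proves the first claim.

For the second claim, the sum $T=\eta_1+\dots+\eta_r$ has $\mathbb ET^2=r$ and $\mathbb ET^4\le3r^2$. Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge\sqrt{r/3}$. ∎

The third lemma turns a profit into a distance.

**Lemma 4.** *Let $\Omega$ be finite and $P$ finitely supported. Suppose that $|a_i(x,\omega)|\le1$ and $|a_i(x,\omega)-a_i(x',\omega)|\le4\|x-x'\|$ for all $i$, all $\omega$, and all $x,x'$ in the support of $P_i$. Then $\overline{\operatorname{dist}}(P)\ge\Pi_P(a)/(10n)$.*

*Proof.* Replace $a_i(x,\omega)$ by the minimum of $a_i(x',\omega)+4\|x-x'\|$ over $x'$ in the support of $P_i$, truncated to $[-1,1]$. This leaves the values on the support unchanged, and makes $a_i(\cdot,\omega)$ $4$-Lipschitz everywhere.

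As functions of $x_i$, the price $\langle a_i(x_i,\cdot),x_i\rangle$ is then $6$-Lipschitz and the maximal payout is $4$-Lipschitz. If $x\sim P$ is coupled with $y\sim Q$ and $Q$ is feasible, we get
$$\Pi_P(a)\le\Pi_Q(a)+10\sum_i\mathbb E\|x_i-y_i\|\le10\sum_i\mathbb E\|x_i-y_i\|.\qquad∎$$

### B.2. Three or more agents

Call a contract $b_i$ *$k$-simple* if, for each pair of states $\omega,\omega'$, the function $x\mapsto b_i(x,\omega)-b_i(x,\omega')$ takes at most $2k+1$ values. A sum of at most $k$ bets is $k$-simple.

**Proposition 5.** *Let $d,r,k\ge1$ be integers and $J=dr$. Suppose that $n\ge3J$ and $m\ge2^d$. There are a finitely supported $P$, under which all agents have the same mean belief, and a set of $J$ designated agents, such that:*

*(a) no scheme in which at least half of the designated agents have $k$-simple contracts is profitable;*

*(b) $\operatorname{dist}(P)\ge\dfrac{10^{-5}}{k\sqrt r}$ and $\overline{\operatorname{dist}}(P)\ge\dfrac{3J}n\cdot\dfrac{10^{-5}}{k\sqrt r}$.*

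*Proof.* Assume first that $n=3J$ and $\Omega=\{-1,1\}^d$.

*The information structure.* Label the agents $(g,j)$, where $g\in\{1,2,3\}$ is a group and $j$ is taken modulo $J$. The designated agents are those of group 2. Draw independently and uniformly a state $\omega$, a shift $S$ modulo $J$, and a mode $G\in\{0,1,2,3\}$. Team $j$ consists of the agents $(1,j)$, $(2,j+S)$ and $(3,j)$.

Given $(\omega,S,G)$, each team $j$ independently draws a vector $z^j\in\mathbb R^3$.

- If $G=0$, then $z^j$ is a copy of $\zeta$.
- If $G=g\ne0$, then $z^j_g$ equals $z$ with probability $\mathbb P(\zeta_g=z)(1+2z\omega_{\tau(j)})$. The other two coordinates equal $\omega_{\tau(j)}$.

These probabilities are non-negative and sum to one, since $|\zeta_g|\le\frac14$ and $\mathbb E\zeta_g=0$. The member of team $j$ from group $g$ observes only $(j,z^j_g)$.

Condition on $\omega$ and on her team $j$, which is independent of $\omega$. She sees a value $z\in[-\frac14,\frac14]$ with probability $\frac12\mathbb P(\zeta_g=z)(1+z\omega_{\tau(j)})$, and a value $z=\pm1$ with probability $\frac14(1+z\omega_{\tau(j)})$. In both cases her posterior is $q[\tau(j),z]$, where
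$$q[\ell,z](\omega)=2^{-d}(1+z\omega_\ell).$$

*The beliefs.* Put $\varepsilon=1/(16k\sqrt r)$. When agent $(1,j)$ sees $z\in[-\frac14,\frac14]$, let her belief be $q[\tau(j),(1+\varepsilon)z]$. In all other cases, and for all other agents, let the belief be the true posterior. Let $P$ be the joint law of these beliefs.

Agent $(1,j)$ sees a value in $[-\frac14,\frac14]$ with probability $\frac12$. Conditionally on this event, the value is distributed as $\zeta_1$. Since $\mathbb E\zeta_1=0$, all mean beliefs are uniform.

*Proof of (a).* Let $b$ be a scheme in which a fraction $\theta\ge\frac12$ of group 2 has $k$-simple contracts. Put
$$\psi_j(\omega)=\mathbb E\Big[\zeta_1\,b_{(1,j)}\big(q[\tau(j),(1+\varepsilon)\zeta_1],\omega\big)\Big],\qquad\Gamma=\sum_j\operatorname{avg}_\omega\big[\omega_{\tau(j)}\psi_j(\omega)\big].$$
The gain in (2) is $\varepsilon\Gamma/2$. If $\Gamma\le0$ the scheme is not profitable, so assume that $\Gamma>0$.

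Condition on $G=0$ and on $S$. Let $Z_j(\omega')$ be the total payout to team $j$ in state $\omega'$. The $Z_j$ are independent, and the true state is uniform and independent of them. The conditional slack is thus the left side of the conclusion of Lemma 3.

Let $\varphi_j=\psi_j/(2k)$ if agent $(2,j+S)$ has a $k$-simple contract, and $\varphi_j=0$ otherwise. In the second case the hypothesis of Lemma 3 is trivial. In the first case it follows from Lemma 2: let $f_g(z)$ be the difference between the payouts in $\omega$ and $\omega'$ to the team's member from group $g$ when she sees $z$, and add $t$ to $f_3$.

Now average the conclusion of Lemma 3 over $S$. The function $\psi_j$ does not depend on $S$, and agent $(2,j+S)$ has a $k$-simple contract with probability $\theta$. The other modes contribute non-negative slack. Hence
$$\text{slack}\ \ge\ \frac14\cdot\beta_r\cdot\frac{\theta\,\Gamma}{2k}\ \ge\ \frac{\Gamma}{32k\sqrt r}\ =\ \frac{\varepsilon\Gamma}2,$$
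and $b$ is not profitable.

*Proof of (b).* To an agent who observes $(j,z)$, sell the claim $\omega'\mapsto z\omega'_{\tau(j)}$. We check that this claim is a $4$-Lipschitz function of her belief. We have
$$\big\|q[\ell,z]-q[\ell',z']\big\|=\begin{cases}\frac12|z-z'|,&\ell=\ell',\\[2pt]\frac12\max\{|z|,|z'|\},&\ell\ne\ell'.\end{cases}$$
The two claims differ in each state by at most $|z-z'|$ in the first case, and by at most $|z|+|z'|$ in the second. This settles groups 2 and 3. For an agent in group 1, $\ell$ is fixed, and the distortion shrinks distances between values of $z$ by a factor of at most $2$. So the claims define a scheme $a$ that satisfies the hypothesis of Lemma 4.

The slack of $a$ is zero. In mode $0$, the coordinates of each $z^j$ sum to zero, so the total payout vanishes in every state. In the other modes their sum has the sign of $\omega_{\tau(j)}$, so the true state maximizes the payout to every team.

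For this scheme $\Gamma=J\,\mathbb E\zeta_1^2\ge J/64$, so $\Pi_P(a)\ge\varepsilon J/128$. By Lemma 4,
$$\overline{\operatorname{dist}}(P)\ge\frac{\varepsilon}{3840}\ge\frac{10^{-5}}{k\sqrt r}.$$

*More agents and more states.* Give any additional agents the same belief as agent $(1,1)$. Their contracts can be merged with hers, on which (a) places no restriction. So (a) persists. Marginals of feasible distributions are feasible, which gives (b).

If $m>2^d$, identify $\{-1,1\}^d$ with a subset of $\Omega$. Restricting a scheme to this subset keeps the prices and weakly lowers the maximal payout, so (a) persists. Finally, take a Borel map from $\Omega$ onto the subset that fixes it pointwise. Pushing beliefs forward by this map preserves feasibility, fixes the beliefs under $P$, and does not increase total variation distances. So (b) persists as well. ∎

*Proof of part 2 for $n\ge3$.* Put
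$$J_0=\min\{\lfloor n/3\rfloor,K\},\qquad d=\min\{J_0,\lfloor\log_2m\rfloor\},\qquad r=\lfloor J_0/d\rfloor,\qquad J=dr.\tag{4}$$
Then $J\ge J_0/2\ge\nu/10$ and $d\ge\frac15\min\{\nu,\log_2m\}$. Let $k=\lceil2K/J\rceil$. Since $J\le K$, we have $k\le3K/J$.

In a $K$-bet scheme, fewer than $J/2$ agents hold more than $k$ bets. The distribution of Proposition 5 therefore passes the $K$-bet test, and
$$\operatorname{dist}(P)\ge\frac{10^{-5}J}{3K\sqrt r}=\frac{10^{-5}\sqrt{Jd}}{3K}\ge\frac{10^{-5}}{3\sqrt{50}}\,R(n,m,K)\ge c\,R(n,m,K).\qquad∎$$

### B.3. Two agents

By the last paragraph of the proof of Proposition 5, it suffices to treat $\Omega=\{1,2,3\}$. Indices are taken modulo $3$, and $\zeta$ is defined with $k=K$.

*The information structure.* For $t$ in the support of $\zeta$, define the belief $p[t]$ by
$$p[t](g)=\frac{1+t_g-t_{g-1}}3\in\Big[\frac16,\frac12\Big].$$
Because the coordinates of $t$ sum to zero,
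$$p[t](g+1)-p[t](g)=-t_g.\tag{5}$$
Let $w[g,z]$ be the belief that puts mass $\frac{1-z}2$ on $g$ and $\frac{1+z}2$ on $g+1$.

Draw independently $\zeta$, a uniform $g\in\{1,2,3\}$, and one of three equally likely modes.

- In mode 0, $\omega\sim w[g,0]$. Agent 1 observes $\zeta$, and agent 2 observes $(g,\zeta_g)$.
- In mode 1, $\omega\sim2p[\zeta]-(\frac13,\frac13,\frac13)$. Agent 1 observes $\zeta$, and agent 2 is told the state.
- In mode 2, $\omega\sim w[g,2\zeta_g]$. Agent 1 is told the state, and agent 2 observes $(g,\zeta_g)$.

An agent who is not told the state averages over two equally likely modes. Her posterior is therefore $y_1=p[\zeta]$ if she is agent 1, and $y_2=w[g,\zeta_g]$ if she is agent 2.

*The beliefs.* Put $\varepsilon=1/(4K)$. When agent 2 observes $(1,z)$, let her belief be $w[1,(1+\varepsilon)z]$. Otherwise, let beliefs equal posteriors. Let $P$ be their joint law. Since $\mathbb E\zeta_1=0$, both mean beliefs equal the prior.

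*The test is passed.* Let $b$ be a $K$-bet scheme. Put $f_g(z)=b_2(x,g+1)-b_2(x,g)$, where $x$ is agent 2's belief after observing $(g,z)$. The function $f_2$ takes at most $2K+1$ values. Agent 2 observes a pair with $g=1$ with probability $\frac29$, so the gain is $\frac\varepsilon9\mathbb E[\zeta_1f_1(\zeta_1)]$.

In mode 0, given $(\zeta,g)$, the slack is at least half the absolute difference between the total payouts in states $g+1$ and $g$. Hence
$$\begin{aligned}\text{slack}&\ge\frac1{18}\sum_{g=1}^3\mathbb E\big|f_g(\zeta_g)+b_1(p[\zeta],g+1)-b_1(p[\zeta],g)\big|\\&\ge\frac1{18}\,\mathbb E\Big|\sum_{g=1}^3f_g(\zeta_g)\Big|\ \ge\ \frac{|\mathbb E[\zeta_1f_1(\zeta_1)]|}{36K}.\end{aligned}$$
The second inequality holds because the terms of $b_1$ telescope, and the third is Lemma 2. Since $\varepsilon/9=1/(36K)$, the scheme is not profitable.

*The distance.* Sell each agent the claim $\omega\mapsto y_i(\omega)$. For agent 1 this is a $1$-Lipschitz function of her belief. For agent 2 it is $1$-Lipschitz among beliefs with the same support. Her beliefs with different supports are at distance at least $\frac14$, because all their positive coordinates are at least $\frac14$. So Lemma 4 applies.

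The slack of this scheme is zero. In mode 0, by (5), $y_1+y_2$ takes equal values at $g$ and $g+1$. These values are at least $\frac34$, while the value at the third state is at most $\frac12$. In the other modes, $y_1+y_2$ is at least $1$ at the true state and at most $1$ elsewhere.

Here $f_1(z)=z$, so the profit is $\frac\varepsilon9\mathbb E\zeta_1^2\ge\varepsilon/576$. Lemma 4 gives
$$\operatorname{dist}(P)\ge\frac{\varepsilon}{11520}=\frac1{46080\,K}.$$
As $R(2,m,K)\le2/K$, this completes the proof of Theorem 1. ∎

## Appendix C. Proofs of the applications

*Proof of Proposition 1.* Apply Lemma 1 with $\Lambda=\{(\frac1n,\dots,\frac1n)\}$. By homogeneity, it suffices to show that $\Pi_P(\alpha)\le\sqrt n/2$ whenever all $|\alpha_i|\le1$.

Draw $U_1,\dots,U_n$ independently and uniformly from $[-1,1]$, and put
$$\alpha_i'(x)=\mathbf 1\{0<U_i<\alpha_i(x)\}-\mathbf 1\{\alpha_i(x)<U_i<0\}.$$
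Every realization of $\alpha'$ is an indicator scheme. For fixed beliefs, $\alpha_i'(x_i)$ has mean $\alpha_i(x_i)/2$ and variance at most $\frac14$. So $D=\sum_i(\alpha_i'(x_i)-\alpha_i(x_i)/2)$ satisfies
$$\mathbb E_U\max\{0,D\}=\tfrac12\mathbb E_U|D|\le\sqrt n/4 .$$
By (1), $0\ge\mathbb E_U\Pi_P(\alpha')\ge\frac12\Pi_P(\alpha)-\sqrt n/4$, as required.

For the lower bound, apply Proposition 5 with $d=k=1$ and $r=\lfloor n/3\rfloor$. Indicator contracts are $1$-simple, and $3J/n\ge\frac35$. ∎

*Proof of Proposition 2.* A $K$-bet scheme involves at most $K$ agents. So a $K$-wise feasible distribution passes the $K$-bet test, and part 1 of Theorem 1 applies.

For the lower bound, apply Proposition 5 with $k=1$, $d=\min\{K,\lfloor\log_2m\rfloor\}$ and $r=\lceil2K/d\rceil$. Then $2K\le J\le3K$. A scheme involving only $K$ agents gives the zero contract to at least half of the designated agents, so it is not profitable. By part 3 of Theorem 1, $P$ is $K$-wise feasible. Finally, $\operatorname{dist}(P)\ge10^{-5}\sqrt{d/(3K)}\ge c\,\delta$. ∎

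*Proof of Proposition 3.* Repeat the rounding of Appendix A, but draw each $V_k$ uniformly from all of $[0,K)$. Again $\mathbb E_Vb_i=Ka_i$. For fixed beliefs, let $\xi_k\in\{-1,0,1\}$ be the payout of the $k$th bet in state $1$ less its payout in state $0$. The $\xi_k$ are i.i.d. with mean $t=\sum_i\alpha_i(x_i)$. The expected increase in the maximal payout caused by rounding is
$$\mathbb E\max\Big\{0,\sum_k\xi_k\Big\}-K\max\{0,t\}=\frac12\Big(\mathbb E\Big|\sum_k\xi_k\Big|-K|t|\Big).$$
By Jensen's inequality, replacing each zero value of $\xi_k$ by an independent fair sign can only increase this quantity. A sign with mean $t$ can be coupled with a fair sign so that their expected absolute difference is $|t|$. Hence $\mathbb E|\sum_k\xi_k|\le K\beta_K+K|t|$. It follows that $0\ge K\,\Pi_P(a)-K\beta_K/2$, and Lemma 1 gives $\operatorname{cal}(P)\le\beta_K/2$.

For the lower bound, let $x_i=(1+\beta_K\eta_i)/2$, with independent fair signs $\eta_i$. Any $K$ of these beliefs are feasible: let $2\omega-1$ be the majority of the corresponding signs, with ties broken by a fair coin. Under any joint law $\mu$ of all $n$ beliefs and the state,
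$$e_i(\mu)\ge\mathbb E[\eta_i(x_i-\omega)]=\tfrac12\big(\beta_K-\mathbb E[\eta_i(2\omega-1)]\big).$$
The average of the last expectation over $i$ is at most $\beta_n$. ∎

*Proof of Proposition 4.* Let $h=\lfloor K/n\rfloor$ and $K'=n(2^{h-1}-1)$. A sum of $K_i$ unit bets takes values in $\{0,\dots,K_i\}$. Its binary expansion writes it as a sum of at most $1+\log_2(1+K_i)$ bets whose stakes are powers of two. By concavity, a $K'$-bet scheme can thus be written using at most
$$n+n\log_2(1+K'/n)=nh\le K$$
bets with stakes. So $P$ passes the test with $\max\{K,K'\}\ge n2^{h-2}$ unit bets. Part 1 of Theorem 1 gives $\operatorname{cal}(P)\le8\rho\,2^{-h}\le16\rho\,2^{-K/n}$.

For the lower bound, apply Proposition 5 with the parameters in (4) and $k=3^{\lfloor20K/n\rfloor}$. At least half of the designated agents hold at most $2K/J\le20K/n$ bets. The difference between a bet's payouts in two states takes at most three values, whatever its stake. The contracts of these agents are therefore $k$-simple, and the scheme is not profitable. Finally, $1/\sqrt r=\sqrt{d/J}\ge\sqrt{3/5}\,\rho$, so $\operatorname{dist}(P)\ge c\rho\,3^{-20K/n}$. ∎
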